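# On Staggered Reframing for Bittide Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reframing centers the buffers of a bittide network by having every node store its frequency correction at a common instant. The nodes have no common clock, and we ask what happens when each chooses its own time. We use the linear zero-latency model with feasible offsets, and let each reset apply a fraction $\alpha\in(0,1]$ of the full change. For every $\alpha$, on a large enough bidirectional ring, one staggered reset per node can multiply the equilibrium occupancy errors by a factor exponential in the number of nodes $n$.

We then determine when recurring resets center the buffers under every schedule in which each node waits long enough, but boundedly long, between its own resets. They do so on any strongly connected graph if $\alpha\kappa<2$, where $\kappa$ is a random-walk variance determined by the graph. On bidirectional graphs they can diverge, however long the wait, if $\alpha\kappa>2(n-1)/(n-2)$. The critical fraction has order $1$ on expanders, $1/\log\log n$ on hypercubes, $1/\log n$ on bidirectional rings, and $1/\sqrt n$ on unidirectional rings. The last two orders are the worst possible for bidirectional graphs and for balanced graphs of bounded degree, respectively.

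## 1 Introduction

A bittide system keeps a network of processors in logical lockstep without distributing a clock. Each link ends in a buffer, and each node steers its oscillator using the occupancies of its own buffers. Proportional control brings the frequencies into agreement, but leaves the buffers away from their midpoints.

Lall, Caşcaval, Izzard and Spalink [1] remove this error by *reframing*. Once the network has settled, every node copies its current correction into the constant term of its controller. The frequencies then return to their previous value and the buffers move to their midpoints. In their analysis all nodes do this at the same time $T_1$.

A bittide node, however, cannot observe time. A node that reframes late sees the transient caused by those that went before, and stores part of it. The obvious remedies are to repeat the reset, to wait a long time between resets, and to apply only a fraction $\alpha$ of each. In this paper we ask which fractions center the buffers regardless of how the nodes are staggered.

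We answer this in the model of [1]. Waiting is not enough, and no fixed fraction works on all networks. On bidirectional graphs we locate the critical fraction within a factor $(n-1)/(n-2)$ for long waits, and within an absolute constant factor for every waiting time. For general directed graphs we give a sufficient condition, whose order is sharp on the unidirectional ring. All of the negative results concern worst-case schedules.

## 2 Prior work

The bittide dynamics and proportional-integral control are studied in [2, 3], and an eight-node implementation is described in [5]. The frame rotation method [4] centers buffers using pulses ordered along a spanning tree. It too begins with all nodes storing their corrections at a common time. We know of no analysis of reframing at uncoordinated times.

Repeated reframing is a sampled form of integral action, and is related to second-order consensus algorithms for clocks [6]. Results on asynchronous sampled-data consensus, such as [7], typically guarantee stability when sampling is fast enough. Here the proportional loop runs continuously, and the obstruction persists when the resets are arbitrarily rare.

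Our energy identity is modeled on the classical analysis of successive over-relaxation, and our use of a schedule together with its reverse on the symmetric version of that method. There a bad ordering can cost logarithmic factors in the convergence rate (see [8]), but for positive definite systems it does not change the stable range of the relaxation parameter. Here it does.

We use the maximal inequality of Rota [9] and Starr [10]. Norris, Peres and Zhai [11] deduced from it that $\sum_j\sup_t p_t(i,j)=O(\log n)$ for random walks on undirected graphs, and showed that cycles attain this order. Our lower bounds need a single schedule that is bad for many starting nodes at once. For balanced graphs we use a heat kernel bound of the kind proved in [12].

## 3 Notation and preliminaries

The network is a strongly connected directed graph with $n\ge3$ nodes and no loops or parallel edges. Let $S$ and $D$ be its source and destination incidence matrices, $B=S-D$, and $A=DB^{\mathsf T}$. Thus
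$$(Af)_i=\sum_{j\to i}(f_j-f_i).$$
The matrix $p_t=e^{At}$ is stochastic. Let $z>0$ satisfy $z^{\mathsf T}A=0$ and $z^{\mathsf T}\mathbf 1=1$, and put $W=\mathbf 1z^{\mathsf T}$ and $P=I-W$. Then $p_t\to W$ exponentially.

We use the inner product $\langle f,g\rangle=\sum_i z_if_ig_i$ and its norm, for which $P$ is the orthogonal projection onto $\mathbf 1^\perp$. The $i$th coordinate vector is $\delta_i$. The *walk* $(X_t)_{t\in\mathbb R}$ is the stationary Markov chain with generator $A$.

Let $d$ be the largest in-degree. The graph is ***balanced*** if in-degree equals out-degree at every node, and then $z=\mathbf 1/n$. It is ***bidirectional*** if $A$ is symmetric. In that case $\mu$ denotes the smallest nonzero eigenvalue of $-A$, so $\mu\le 2d$ and $\|p_t-W\|=e^{-\mu t}$.

The following is the continuous-time form of results in [9, 10, 11].

**Lemma 1.** *On a bidirectional graph, for every vector $f$ and node $i$,*
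$$\Big\|\sup_{t\ge0}|p_tf|\Big\|\le2\|f\|,\qquad \sum_j\sup_{t\ge0}p_t(i,j)\le1+\ln n .$$

**Proof.** It suffices to consider finitely many times. By reversibility,
$$M_t=(p_{t/2}f)(X_{t/2})=\mathbb E[f(X_0)\mid X_s,\ s\ge t/2]$$
is a reverse martingale, and $(p_tf)(X_0)=\mathbb E[M_t\mid X_0]$. Jensen's inequality and Doob's $L^2$ inequality give the first bound. For $f=n\delta_i$ we have $0\le M_t\le n$ and $\mathbb EM_t=1$. Hence $\mathbb P(\max_t M_t>r)\le1/r$ and $\mathbb E\max_t M_t\le1+\ln n$, which gives the second. ∎

## 4 The bittide control system

As in [1], the phases $\theta$, frequencies $\omega$, occupancies $\beta$ and corrections $c$ satisfy
$$\dot\theta=\omega=\omega^{\rm u}+c,\qquad \beta=B^{\mathsf T}\theta+\lambda,\qquad c=kD(\beta-\beta^{\rm off})+q. \tag{1}$$
Here $\omega^{\rm u}$ holds the unknown uncontrolled frequencies, $\lambda$ is constant, $\beta^{\rm off}$ is the target occupancy, and $q$ is the frequency offset. We measure time in units of $1/k$, so that $k=1$.

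We assume throughout that the target is *feasible*, meaning that $\beta^{\rm off}=B^{\mathsf T}\theta^0+\lambda$ for some $\theta^0$. Node $i$ measures the $i$th entry of
$$y=D(\beta-\beta^{\rm off})=A(\theta-\theta^0).$$
The null space of $A$ is spanned by $\mathbf 1$, and $B^{\mathsf T}\mathbf 1=0$. So $y$ and $\beta-\beta^{\rm off}$ are linear functions of each other. At *boot* we have $q=0$ and $\beta=\beta^{\rm off}$.

**Definition 2.** An *event* $e$ consists of a node $i_e$ and a time $t_e$, and a *schedule* is a set of events. The ***staggered reframing controller*** with fraction $\alpha\in(0,1]$ adds
$$u_e=\alpha\,y_{i_e}(t_e)$$
to $q_{i_e}$ at each event $e$. A schedule has *dwell time* $\tau>0$ if events at the same node are at least $\tau$ apart. It is *recurrent* if, for some $\bar\tau$, every node has an event in every interval $[t,t+\bar\tau]$ with $t\ge0$. A *round* is a schedule with exactly one event per node.

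The controller of [1] is a simultaneous round with $\alpha=1$. The dwell time places no restriction on events at different nodes.

**Definition 3.** The fraction $\alpha$ is ***safe*** at dwell time $\tau$ if, for every recurrent schedule with that dwell time and every initial state, $\beta\to\beta^{\rm off}$ exponentially and the frequencies converge to a common value. It is ***unsafe*** at dwell time $\tau$ if, for some periodic recurrent schedule with that dwell time and some $\omega^{\rm u}$, the solution from boot has unbounded $\beta$. The ***critical fraction*** $\alpha^*$ is the supremum of those $\alpha\in(0,1]$ that are safe at some dwell time.

### 4.1 Model

Let $\nu=\omega^{\rm u}+q$, so that $\omega=\nu+y$. Since $z^{\mathsf T}y=0$, we have $y=P\omega-P\nu$. Between events $\nu$ is constant and $\dot\omega=A\omega$. At event $e$, both $\nu$ and $\omega$ increase by $u_e\delta_{i_e}$. Taking signals to be left-continuous,
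$$\omega(t)=p_{t-s}\,\omega(s)+\sum_{s\le t_e<t}u_e\,p_{t-t_e}\delta_{i_e}. \tag{2}$$
An event does not change $y$, so simultaneous events may be processed in any order. We write $f<e$ for time order with ties broken arbitrarily. The state $x=(P\nu,P\omega)$ evolves linearly.

The network is *at rest* if $P\omega=0$. Then $y=-v$, where $v=P\nu$, so $v$ determines the equilibrium occupancies. Applying a finite schedule at rest, and letting the network settle, replaces $v$ by $Rv$. We call $R:\mathbf 1^\perp\to\mathbf 1^\perp$ the ***rest map*** of the schedule.

To compute it, subtract a constant from all frequencies, so that initially $\omega=0$ and $\nu=v$. Then (2) gives
$$u=\alpha(\Gamma u-E^{\mathsf T}v),\qquad Rv=v+PEu. \tag{3}$$
Here column $e$ of $E$ is $\delta_{i_e}$, and $\Gamma_{ef}=(p_{t_e-t_f}-I)(i_e,i_f)$ if $t_f<t_e$, and is zero otherwise.

For a round we index events by nodes and write $T_i$ for the times. Then $E=I$, and $\Gamma$ is the nonnegative nilpotent matrix
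$$G_{ij}=\begin{cases}p_{T_i-T_j}(i,j)&\text{if }T_i>T_j\\0&\text{otherwise.}\end{cases}$$
A simultaneous round has $G=0$, so $\alpha=1$ gives $R=0$. This recovers the centering result of [1].

**Lemma 4.** *Suppose the finite schedules $\sigma_1,\dots,\sigma_r$ have dwell time $\tau$ and together involve every node. If the product $R=R_r\cdots R_1$ of their rest maps has spectral radius greater than one, then $\alpha$ is unsafe at dwell time $\tau$.*

**Proof.** Run the schedules cyclically, preceding each by a pause of length $\Delta\ge\tau$. As $\Delta\to\infty$, the map of $x$ over one period converges to a map $(v,w)\mapsto(Rv,Lv)$, for some matrix $L$.

Choose $\rho$ strictly between one and the spectral radius of $R$, and not the modulus of an eigenvalue. Let $\Pi_\Delta$ be the spectral projector of the period map for eigenvalues of modulus greater than $\rho$. It is continuous at $\Delta=\infty$. For some $v$ the sequence $\rho^{-m}R^mv$ is unbounded, and so $\Pi_\infty(v,v)\ne0$. Hence $\Pi_\Delta(v,v)\neq0$ for large $\Delta$.

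The boot state is $(v,v)$ when $P\omega^{\rm u}=v$, and for this solution $x$ is unbounded. If $\beta$ were bounded, then $y$ and the jumps would be bounded. So would $P\omega$, by (2), and $P\nu=P\omega-y$. This is a contradiction. ∎

## 5 Approach

A reset reduces the error stored at its own node, but also launches a transient that later resets will store. By (2), transients spread according to the transition probabilities of the walk. We measure their combined effect by counting how often the walk coincides with an event.

For real weights $u_e$ on a finite schedule, let $\langle u,h\rangle=\sum_ez_{i_e}u_eh_e$, with associated norm $\|u\|$. Define
$$Q(u)=\operatorname{Var}\Big(\sum_eu_e\,1\{X_{-t_e}=i_e\}\Big).$$
Expanding the variance gives
$$Q(u)=\sum_ez_{i_e}(1-z_{i_e})u_e^2+2\sum_{f<e}z_{i_e}u_e\,(p_{t_e-t_f}-W)(i_e,i_f)\,u_f. \tag{4}$$

**Definition 5.** The ***stagger constant*** $\kappa$ of the graph is the supremum of $Q(u)/\|u\|^2$ over all rounds and all $u\ne0$. The same supremum over all finite schedules with dwell time $\tau$ is $\kappa_\tau$.

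A simultaneous round shows that $\kappa\ge1$. For a round on a balanced graph,
$$Q(u)=\langle u,Ku\rangle-\langle u,\mathbf 1\rangle^2,\qquad K=I+G+G^{\mathsf T}. \tag{5}$$
Since $K$ is symmetric and nonnegative, $Q(u)/\|u\|^2$ is at most its largest row sum.

**Outline.** Lemma 6 shows that a schedule applied at rest changes $\|P\nu\|^2$ by exactly $Q(u)-(2/\alpha)\|u\|^2$. This yields the sufficient condition of Theorem 7. On a bidirectional graph, reversing a schedule transposes its rest map, so any increase in this norm can be turned into instability. This yields the threshold of Theorem 10. We then estimate $\kappa$, and finally show how much damage one round can do.

## 6 Main results

We begin with the energy identity.

**Lemma 6.** *Let $u$ collect the jumps at the events in $[s,t)$, and let $h_e=(p_{t_e-s}P\omega(s))_{i_e}$. Then*
$$\|P\nu(t)\|^2-\|P\nu(s)\|^2=Q(u)-\frac2\alpha\|u\|^2+2\langle u,h\rangle .$$

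**Proof.** Just before event $e$ at node $i$ is processed, we have
$$(P\nu)_i=(P\omega)_i-u_e/\alpha,\qquad (P\omega)_i=h_e+\sum_{f<e}(p_{t_e-t_f}-W)(i,i_f)u_f .$$
The event changes $\|P\nu\|^2$ by $2z_iu_e(P\nu)_i+z_i(1-z_i)u_e^2$. Substitute, sum over $e$, and use (4). ∎

**Theorem 7.** *On any strongly connected graph, $\alpha$ is safe at dwell time $\tau$ if $\alpha\kappa_\tau<2$. Moreover*
$$\limsup_{\tau\to\infty}\kappa_\tau\le\kappa\le n.$$
*Hence if $\alpha\kappa<2$, then $\alpha$ is safe at all sufficiently large dwell times.*

**Proof.** Fix a recurrent schedule. Below, $C$ and $\eta$ are positive constants that do not depend on $s$, $t$ or the initial state.

Every half-open interval of length $\tau$ contains at most $n$ events, so $\|h\|\le C\|x(s)\|$ in Lemma 6. Put $\zeta=2/\alpha-\kappa_\tau>0$. Since $2\langle u,h\rangle\le\frac\zeta2\|u\|^2+\frac2\zeta\|h\|^2$, that lemma gives
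$$\|P\nu(t)\|^2+\tfrac\zeta2\|u\|^2\le C\|x(s)\|^2 .$$
By (2) and the Cauchy–Schwarz inequality,
$$\|P\omega(t)\|^2\le Ce^{-\eta(t-s)}\|x(s)\|^2+C\sum_{s\le t_e<t}e^{-\eta(t-t_e)}u_e^2 .$$
Next, let $e$ be the first event of node $i$ in $[t,t+\bar\tau]$. Then $\nu_i(t)=\omega_i(t_e)-u_e/\alpha$. Apply (2) from time $t$, and subtract $z^{\mathsf T}\nu(t)=z^{\mathsf T}\omega(t)$. This gives
$$|(P\nu(t))_i|\le C\|P\omega(t)\|+C\sum_{t\le t_f\le t+\bar\tau}|u_f| ,$$
where the sum has a bounded number of terms. Together these three estimates show that, for all $s\le t$,
$$\|x(t)\|^2\le C\|x(s)\|^2,\qquad \int_s^\infty\|x\|^2\le C\|x(s)\|^2 .$$
Therefore $(t-s)\|x(t)\|^2\le C\int_s^t\|x\|^2\le C^2\|x(s)\|^2$. So $\|x\|$ halves in a fixed time, and decays exponentially. The same then holds for $y$, for $\beta-\beta^{\rm off}$, and for the jumps. The jumps are thus summable, so $z^{\mathsf T}\omega$ converges. This proves safety.

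For a round, Cauchy–Schwarz gives $Q(u)\le n\sum_iz_iu_i^2$, so $\kappa\le n$.

Finally, take a finite schedule with dwell time $\tau$, and cut it into clusters at every gap of length at least $\tau/n$. Among any $n+1$ consecutive events two share a node, so one of the $n$ gaps is cut. Each cluster therefore has at most $n$ events, lasts less than $\tau$, and contains each node at most once. Let $u^r$ be the part of $u$ in cluster $r$, so that $Q(u^r)\le\kappa\|u^r\|^2$. By (4), the covariance between clusters $r<r'$ is at most $Ce^{-\eta(r'-r)\tau/n}\|u^r\|\|u^{r'}\|$, with constants depending only on the graph. Summing gives $\kappa_\tau\le\kappa+o(1)$. ∎

Because the theorem holds for every schedule, it also covers resets triggered by local counters, provided the resulting times satisfy the dwell and recurrence bounds.

We now turn to bidirectional graphs, where the dependence on $\tau$ can be made explicit.

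**Lemma 8.** *Suppose the graph is bidirectional. Cut time into consecutive half-open intervals of length $\ell$, and suppose each contains at most one event per node. Let $u^r$ be the part of $u$ in interval $r$. For $r<r'$, the covariance $Q(u^r,u^{r'})$ satisfies*
$$|Q(u^r,u^{r'})|\le4e^{-\mu\ell(r'-r-1)}\|u^r\|\|u^{r'}\| .$$
*Consequently*
$$Q(u)\le\sum_rQ(u^r)+\frac{8}{1-e^{-\mu\ell}}\|u\|^2 .$$

**Proof.** Let $s$ be the end of interval $r$ and $s'$ the start of interval $r'$. By (4) and the symmetry of $p_t$, the covariance is $\langle\phi,(p_{s'-s}-W)\psi\rangle$, where
$$\phi=\sum_eu^{r'}_e\,p_{t_e-s'}\delta_{i_e},\qquad \psi=\sum_fu^r_f\,p_{s-t_f}\delta_{i_f}.$$
The nodes $i_f$ are distinct, so for any vector $g$, Lemma 1 gives
$$|\langle g,\psi\rangle|\le\|u^r\|\,\big\|\sup_t|p_tg|\big\|\le2\|u^r\|\|g\| .$$
Thus $\|\psi\|\le2\|u^r\|$, and likewise $\|\phi\|\le2\|u^{r'}\|$. This proves the first claim. For the second, use $2\|u^r\|\|u^{r'}\|\le\|u^r\|^2+\|u^{r'}\|^2$ and sum the geometric series. ∎

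In a general switched system, growth of one particular norm does not imply instability. Here it does.

**Lemma 9.** *Suppose the graph is bidirectional, and some finite schedule with dwell time $\tau$ has $\|R\|>1$. Then $\alpha$ is unsafe at dwell time $\tau$.*

**Proof.** By (3), on $\mathbf 1^\perp$ we have
$$R=I-\alpha PE(I-\alpha\Gamma)^{-1}E^{\mathsf T}P .$$
Reversing the schedule in time transposes $\Gamma$, because $p_t$ is symmetric. So the reversed schedule has rest map $R^{\mathsf T}$.

It remains to involve every node. A single event at node $j$ has rest map $Y_j=I-\alpha P\delta_j\delta_j^{\mathsf T}P$. This is symmetric, and is invertible because $\alpha(1-1/n)<1$. Let
$$Z=Y_n\cdots Y_1(R^{\mathsf T}R)^m.$$
Since $\|(R^{\mathsf T}R)^m\|=\|R\|^{2m}$, we have $\|Z\|>1$ for large $m$. Then $Z^{\mathsf T}Z$ is a product of rest maps that involves every node and has spectral radius $\|Z\|^2>1$. Apply Lemma 4. ∎

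We can now state the threshold.

**Theorem 10.** *Suppose the graph is bidirectional, and let $\varepsilon=1-e^{-\mu\tau}$.*

1. *If $\alpha(\kappa+8/\varepsilon)<2$, then $\alpha$ is safe at dwell time $\tau$.*
2. *If $\alpha\kappa>2(n-1)/(n-2)$, then $\alpha$ is unsafe at every dwell time.*
3. *If $\alpha\ge8\varepsilon$, then $\alpha$ is unsafe at dwell time $\tau$.*

*In particular, $\alpha$ is safe at dwell time $\tau$ if $\alpha(\kappa+1/\varepsilon)<1/4$, and unsafe if $\alpha(\kappa+1/\varepsilon)>12$. The critical fraction satisfies*
$$\min\Big\{1,\frac2\kappa\Big\}\le\alpha^*\le\frac2\kappa\cdot\frac{n-1}{n-2}.$$

**Proof.** Lemma 8 with $\ell=\tau$ gives $\kappa_\tau\le\kappa+8/\varepsilon$. So part 1 follows from Theorem 7.

For part 2, note that for a round $Q(u)/\|u\|^2$ is the Rayleigh quotient of a symmetric positive semidefinite matrix. Choose a round for which the top eigenvalue $\kappa'$ satisfies $\alpha\kappa'(n-2)/(n-1)>2$. Let $w$ be a corresponding eigenvector with $\sum_iw_i^2=1$. Choose $j$ with $w_j^2\le1/n$, and put $u=w-w_j\delta_j$. Then
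$$\frac{Q(u)}{\|u\|^2}\ge\kappa'\,\frac{1-2w_j^2}{1-w_j^2}\ge\kappa'\,\frac{n-2}{n-1}>\frac2\alpha .$$
Delete the event at node $j$. Put $v_i=(Gu)_i-u_i/\alpha$ for $i\ne j$, and choose $v_j$ so that $v\in\mathbf 1^\perp$. By (3), the remaining schedule, started at rest from $v$, produces exactly the jumps $u$. Lemma 6 with $h=0$ gives $\|Rv\|>\|v\|$. This schedule has every dwell time, so Lemma 9 applies for every $\tau$.

For part 3, let all nodes reset at times $0,\tau,2\tau,\dots$, starting at rest with $v$ an eigenvector of $A$ for $-\mu$. Just before time $r\tau$ we have $P\nu=a_rv$ and $y=-b_rv$, where $a_0=b_0=1$ and
$$a_{r+1}=a_r-\alpha b_r,\qquad b_{r+1}=(1-\varepsilon)b_r+\varepsilon a_{r+1}.$$
Suppose $a_r\ge-1$ for all $r$. Then $b_r\ge2(1-\varepsilon)^r-1\ge1-2r\varepsilon$. For $m=\lceil1/(2\varepsilon)\rceil$ this gives
$$a_m\le1-\alpha m\big(1-(m-1)\varepsilon\big)<1-\frac{\alpha}{4\varepsilon}\le-1,$$
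a contradiction. So $a_r<-1$ for some $r$. Stopping after $r$ resets gives $\|R\|>1$, and Lemma 9 applies.

If $\alpha(\kappa+1/\varepsilon)>12$, then either $\alpha\kappa>4$ or $\alpha>8\varepsilon$, so part 2 or part 3 applies. The remaining claims follow from parts 1 and 2 and Theorem 7. ∎

The next two lemmas determine the order of $\kappa$ for the standard bidirectional topologies.

**Lemma 11.** *On a bidirectional graph,*
$$\kappa\le1+\ln n\qquad\text{and}\qquad\kappa\le20+4\log_2(d/\mu).$$
*On the complete graph, $\kappa=1$.*

**Proof.** In (5) we have $K_{ij}=p_{|T_i-T_j|}(i,j)$, so the first bound follows from Lemma 1.

For the second we use a dyadic splitting, as in the Rademacher–Menshov inequality. Let $F(\ell)$ be the supremum of $Q(u)/\|u\|^2$ over schedules with at most one event per node, all within a half-open interval of length $\ell$. For $t\le1/d$ we have $p_t\le e^{I+A/d}$ entrywise, and the row sums of this matrix are less than $3$. So $F(1/d)\le3$.

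The covariance bound of Lemma 8 gives $F(2\ell)\le F(\ell)+4$. Let $J\ge0$ be the least integer with $2^J/d\ge1/\mu$, so that $J\le1+\log_2(d/\mu)$. Lemma 8 with $\ell=2^J/d$ then gives
$$\kappa\le3+4J+\frac8{1-e^{-1}}\le20+4\log_2(d/\mu).$$

On the complete graph, $p_t-W=e^{-nt}P$. By (4), $Q(u)/\|u\|^2$ is the Rayleigh quotient of $I-\frac1n\big[e^{-n|T_i-T_j|}\big]_{ij}$. The bracketed matrix is positive semidefinite, so $\kappa\le1$. ∎

For the lower bound we need a round in which the walk has a fixed chance of meeting a further event at every time scale. Consider the bidirectional line or ring, with nodes $0,\dots,n-1$ in order. Write each label in binary, and read the same digits in base four:
$$i=\sum_jb_j2^j,\qquad T_i=\sum_jb_j4^j. \tag{6}$$
These times are the Moser–de Bruijn sequence $0,1,4,5,16,17,\dots$.

**Lemma 12.** *There is an absolute constant $c_0\in(0,1]$ such that, for the round (6) on a bidirectional line or ring,*
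$$G_{ii'}\ge c_02^{-j} \tag{7}$$
*whenever $i>i'$ and their highest differing digit is $j$. Such a graph has $\kappa\ge c_0\lfloor\log_2n\rfloor$. This lower bound, with the same $n$, also holds for its Cartesian product with any connected bidirectional graph. The $d$-dimensional hypercube has $\kappa\ge\frac15\lfloor\log_4(3d+1)\rfloor$.*

**Proof.** We have $|i-i'|<2^{j+1}$ and $T_i-T_{i'}\in[\frac234^j,\frac434^j]$. The walks on the ring and line are images of the walk on $\mathbb Z$, under wrapping and folding respectively. So their transition probabilities are at least those of the walk on $\mathbb Z$, which we denote by $\hat p_t(m)$.

The local central limit theorem [13, Ch. 2] states that $\sqrt{4\pi t}\,\hat p_t(m)-e^{-m^2/4t}\to0$ uniformly in $m$ as $t\to\infty$. In our range $m^2/4t\le3/2$, which gives (7) for large $j$. For the finitely many other $j$, it follows from the positivity and continuity of $\hat p_t$.

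Let $J=\lfloor\log_2n\rfloor$, and let $u$ be the indicator of the first $2^J$ nodes. For each of these nodes and each $j<J$, exactly $2^j$ others have highest differing digit $j$. So (5) and (7) give
$$Q(u)\ge(1+c_0J)\|u\|^2-\|u\|^4\ge c_0J\|u\|^2.$$
On a product graph, let times and weights depend only on the first coordinate. That coordinate performs the walk on the first factor, so $Q(u)$ and $\|u\|$ are unchanged.

For the hypercube, let $J=\lfloor\log_4(3d+1)\rfloor$, and choose disjoint sets of $4^0,\dots,4^{J-1}$ coordinates. Along the walk, their parities $b_0,\dots,b_{J-1}$ are independent two-state chains, and $b_j$ flips at rate $4^j$. Give each node the time $\sum_jb_j4^{-j}$ and weight one. Then $\|u\|=1$, and $Q(u)$ is the average over $b$ of the sum, over $b'\ne b$, of the transition probability from $b$ to $b'$ in the time separating their events.

If $b$ and $b'$ first differ at index $j$, that time lies in $[\frac234^{-j},\frac434^{-j}]$. The parities of index below $j$ all stay fixed with probability at least $e^{-4/9}$. The parity of index $l\ge j$ takes either value with probability at least $\frac12(1-\exp(-4^{l-j+1}/3))$. Since
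$$\prod_{r\ge1}\big(1-\exp(-4^r/3)\big)>0.73,$$
the transition probability is at least $0.46\cdot2^{j-J}$. There are $2^{J-j-1}$ such strings $b'$, so each $j$ contributes more than $1/5$. ∎

We next examine a single round, which is the setting of [1]. The following criterion does not require symmetry.

**Lemma 13.** *For a round on any strongly connected graph, let*
$$a(\xi)=\xi\,z^{\mathsf T}(I-\xi G)^{-1}\mathbf 1 .$$
*If $\alpha\,z^{\mathsf T}G\mathbf 1>1$, then $R$ has a real eigenvalue greater than one. If $a(\alpha/2)>\alpha$, then $R$ has a real eigenvalue greater than $1+a(\alpha/2)$.*

**Proof.** The function $a(\xi)=\xi+\xi^2z^{\mathsf T}G\mathbf 1+\cdots$ is a polynomial with nonnegative coefficients. The function $1/\xi-1/a(\xi)$ tends to $z^{\mathsf T}G\mathbf 1$ as $\xi\to0$, and is less than $1/\alpha$ at $\xi=\alpha$. Under the first hypothesis it therefore equals $1/\alpha$ at some $\xi\in(0,\alpha)$. Under the second it exceeds $1/\alpha$ at $\alpha/2$, so there is such a $\xi$ in $(\alpha/2,\alpha)$.

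For this $\xi$, put $u=\xi(I-\xi G)^{-1}\mathbf 1$. Then $z^{\mathsf T}u=a(\xi)$ and $Gu=u/\xi-\mathbf 1$. Let $v=Pu/a(\xi)=u/a(\xi)-\mathbf 1$. We obtain
$$Gu-v=\Big(\frac1\xi-\frac1{a(\xi)}\Big)u=\frac u\alpha .$$
So $u$ solves (3), and $Rv=v+Pu=(1+a(\xi))v$. Finally $v\ne0$, since otherwise $u=\alpha Gu$, which would force $u=0$. ∎

**Theorem 14.** *For every $\alpha\in(0,1]$ there is $\gamma>0$ such that the following holds for all sufficiently large $n$. On the bidirectional line or ring, there are uncontrolled frequencies for which the round (6), applied at rest with $q=0$, multiplies the nonzero equilibrium value of $\beta-\beta^{\rm off}$ by a scalar greater than $2^{\gamma n}$.*

**Proof.** Let $\xi=\alpha/2$ and $J=\lfloor\log_2n\rfloor$. For a dyadic interval $H$ of labels in $\{0,\dots,2^J-1\}$, let $G_H$ be the corresponding principal submatrix, and put
$$\Sigma(H)=\xi\,\mathbf 1^{\mathsf T}(I-\xi G_H)^{-1}\mathbf 1 .$$
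If $H$ has halves $H_1,H_2$ of size $2^j$, then $G_H$ is block lower triangular. By (7), every entry of its off-diagonal block is at least $c_02^{-j}$. Block inversion gives
$$\Sigma(H)\ge\Sigma(H_1)+\Sigma(H_2)+c_02^{-j}\,\Sigma(H_1)\Sigma(H_2).$$
Let $w_j$ be the minimum of $c_02^{-j-1}\Sigma(H)$ over intervals of size $2^j$. Then
$$w_0=c_0\xi/2,\qquad w_{j+1}\ge w_j+w_j^2 .$$
Put $j_0=\lceil2/w_0^2\rceil$, and suppose $J\ge j_0$. Since $w_j\ge w_0+jw_0^2$, we have $w_{j_0}\ge2$. Repeated squaring then gives $w_J\ge2^{2^{J-j_0}}$.

Because $G$ is nonnegative and $2^{J+1}>n$,
$$a(\xi)\ge\frac{2^{J+1}w_J}{c_0n}\ge w_J\ge2^{\gamma n},\qquad\gamma=2^{-j_0-1}.$$
This exceeds $\alpha$, so by Lemma 13 the rest map has a real eigenvalue greater than $2^{\gamma n}$. Take $P\omega^{\rm u}$ to be its eigenvector. At rest, $\beta-\beta^{\rm off}$ is an injective linear function of $P\nu$, so it is multiplied by the same eigenvalue. ∎

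With $\alpha=1$, this is the controller of [1] with only the switching times changed. We have not optimized the constants in this theorem.

Finally, we consider unidirectional links.

**Theorem 15.** *Every strongly connected balanced graph has $\kappa\le20\,d^{1/4}\sqrt n$. On the unidirectional ring, every $\alpha>9/\sqrt n$ is unsafe at every dwell time, and so*
$$\frac1{10\sqrt n}\le\alpha^*\le\frac9{\sqrt n}.$$
*On the unidirectional ring with ten nodes, $\alpha=1$ is unsafe at every dwell time.*

**Proof.** We bound $\sum_j\sup_tp_t(i,j)$ by treating short and long times separately.

For short times, write $p_t=\sum_m\pi_m(t)(I+A/d)^m$, where $\pi_m(t)$ are the Poisson probabilities with mean $td$. The matrix $I+A/d$ is stochastic, and $\dot\pi_m=\pi_m(m-td)/t$. By Cauchy–Schwarz, $\sum_j|\dot p_t(i,j)|\le\sqrt{d/t}$. Hence for any $L>0$,
$$\sum_j\sup_{t\le L}p_t(i,j)\le1+2\sqrt{dL}.$$

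For long times we use Nash's argument. Let $f$ be a column of $p_t-W$, and let $N=\sum_if_i^2$. Since the graph is balanced,
$$\sum_if_i=0,\qquad\sum_i|f_i|\le2,\qquad\dot N=-\sum_{i\to j}(f_i-f_j)^2 .$$
Follow a simple path from a node where $|f|$ is largest to the first node where $f$ vanishes or changes sign. Telescoping along it gives
$$\max_if_i^2\le\sum_{i\to j\text{ on the path}}|f_i-f_j|\,(|f_i|+|f_j|)\le2\sqrt{-N\dot N}.$$
Also $N\le2\max_i|f_i|$. So $\dot N\le-N^3/64$, and therefore $N\le\sqrt{32/t}$.

The reversed graph is also balanced, so the same bound holds for rows. Since $p_t-W=(p_{t/2}-W)^2$, Cauchy–Schwarz gives $p_t(i,j)\le1/n+8/\sqrt t$. Taking $L=4n/\sqrt d$,
$$\sum_j\sup_tp_t(i,j)\le2+2\sqrt{dL}+\frac{8n}{\sqrt L}=2+8d^{1/4}\sqrt n .$$
This also holds for the reversed graph. So every row sum of $K$ is at most $4+16d^{1/4}\sqrt n$, which proves the bound on $\kappa$. Theorem 7 gives the lower bound on $\alpha^*$.

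On the ring with edges $i\to i+1$, take $T_i=i$. Then
$$G_{i+m,i}\ge \frac{e^{-m}m^m}{m!}\ge\frac1{3\sqrt m},$$
and hence
$$z^{\mathsf T}G\mathbf 1\ge\frac1n\sum_{m=1}^{n-1}(n-m)\frac{e^{-m}m^m}{m!}\ge\frac{n-1}{6\sqrt n}\ge\frac{\sqrt n}9 .$$
For $n=10$ the second expression equals $1.059\ldots$, which exceeds one. Lemmas 13 and 4 give both instability claims. ∎

The hypercube has $\mu=2$, and meshes and tori are Cartesian products of lines and rings. Theorems 10 and 15, with Lemmas 11 and 12, therefore give the following.

| Topology | Critical fraction $\alpha^*$ |
|---|---|
| Complete graph | $1$ |
| Bidirectional, with $d/\mu$ bounded (expanders) | $\Theta(1)$ |
| Hypercube | $\Theta(1/\log\log n)$ |
| Bidirectional line or ring; mesh or torus with equal sides and fixed dimension | $\Theta(1/\log n)$ |
| Unidirectional ring | $\Theta(1/\sqrt n)$ |

## 7 Conclusions

In the linear zero-latency model, reframing depends on coordination. One staggered round can amplify the occupancy errors exponentially, and repeating it at long intervals can make them diverge. Small enough resets restore convergence under every recurrent schedule. On any bidirectional graph with dwell time $\tau$, it suffices to take
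$$\alpha<\min\Big\{\frac1{1+\ln n},\ \frac{1-e^{-\mu\tau}}8\Big\}.$$
Up to constant factors, the second restriction is necessary on every bidirectional graph, and the first is necessary on rings and on meshes with equal sides and fixed dimension.

For unbalanced directed graphs we have proved only sufficiency, with $\kappa\le n$. We do not know whether $\kappa=O(\sqrt n)$ holds for all strongly connected graphs. The effects of latency and quantization also remain to be analyzed.
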